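# L∞ Layers from Dependent Data and the Probability of False Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent and identically distributed observations, the probability of false prediction of the L∞ regression layer is known to have a Beta distribution that depends only on the numbers of observations and regressors. We show that this law survives temporal dependence, up to an error that vanishes as the number N of observations grows. The observations are assumed to share a non-degenerate marginal distribution. If their conditional densities approach the marginal uniformly, at a summable rate, we obtain explicit two-sided bounds on the density of the false prediction probability and a total variation error of the optimal order 1/N. For a fixed number of regressors, the error also tends to zero in three stationary settings: absolutely regular data with summable mean-square dependence between pairs; absolutely regular, correctly specified models with bounded regressors and near-uniform bounded noise; and Gaussian-driven data with correlations o(1/ln j) at lag j, provided that the model is affine or no lagged canonical correlation equals one. The last setting includes long memory and under-modelled ARX systems. Examples show that the mean-square exponent and the logarithmic rate are sharp.

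*Keywords:* System identification; Probability of false prediction; L∞ regression; Dependent data; Long memory.

## 1. INTRODUCTION

Let an output $y\in\mathbb R$ be modelled from an input $x\in\mathbb R^p$ as $f(x)^T\beta$, where $f=[f_1\ \cdots\ f_q]^T$ collects $q$ measurable regressors. From observations $z_t=(x_t,y_t)$, $t=1,\dots,N$, the L∞ criterion computes

$$h^*=\min_{\beta\in\mathbb R^q}\ \max_{t=1,\dots,N}\,|y_t-f(x_t)^T\beta| \tag{1}$$

and a minimizer $\beta^*$. The *L∞ layer* is the set $\{(x,y):|y-f(x)^T\beta^*|\le h^*\}$, which assigns a prediction interval to every input. If each observation has distribution $P$, the *probability of false prediction* is

$$\eta=P\{(x,y):|y-f(x)^T\beta^*|>h^*\}.$$

Garatti and Campi [2009] proved that, for independent observations with a density and non-redundant regressors, $\eta$ has the Beta distribution with parameters $q+1$ and $N-q$. Thus $\eta$ is *pivotal*: its distribution involves neither $P$ nor $f$. This result belongs to the theory of scenario optimization and interval predictors (Campi and Garatti [2008], Campi et al. [2009]). It was developed further by Carè et al. [2015] and Garatti et al. [2019], and Calafiore [2026] extends the exact law to abstract decision rules. All these exact laws assume independent sampling, and their proofs use the freedom to permute the observations.

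Records from a dynamical system cannot be permuted. General methods for dependent data split the record into nearly independent blocks, see e.g. Yu [1994] and Oliveira et al. [2024]. They give bounds with a reduced effective sample size, rather than a distribution. Limit distributions are available in special cases. For $f\equiv1$ the layer is the sample range, which is covered by extreme value theory (Berman [1964], Davis [1979], Leadbetter et al. [1983]). For correctly specified autoregressions, Feigin and Resnick [1994] derive limit distributions of related linear programming estimators. We know of no earlier result that gives the distribution of $\eta$ for general regressors and temporally dependent data.

### 1.1 Results of this paper

Let $D_N$ be the total variation distance (the largest difference between the probabilities of an event) between two distributions: that of $(\beta^*,h^*)$, and the one it would have if the observations were drawn independently from $P$. Since $\eta$ is a function of $(\beta^*,h^*)$, its distribution is within $D_N$ of the Beta distribution.

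On the theoretical side, under the non-degeneracy Condition 1 below:

1. Theorem 1 bounds $D_N$, and the ratio between the density of $\eta$ and the Beta density, in terms of uniform dependence coefficients. The bounds are explicit. For independent data they collapse to the equality of Garatti and Campi.
2. Theorems 2 and 3 give $D_N\to0$, for fixed $q$, in classes of stationary processes whose conditional densities may be unbounded or may not exist. Theorem 3 concerns Gaussian-driven data and assumes no strong mixing.

For applications, two points deserve mention:

1. The limiting guarantee uses all $N$ observations. Within these classes, dependence has no first-order cost, and no mixing time appears in the limit.
2. Under the assumptions of Theorem 1 the *relative* error of tail probabilities also vanishes, at risk levels $o(N^{-1/2})$. This matters when very high confidence is required.

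Theorems 2 and 3 are limit statements without a rate. Exact equality at finite $N$ fails in general, as Section 2.3 shows.

## 2. MAIN RESULTS

Throughout, $d=q+1$, every $z_t$ has distribution $P$, and $\mathbb P$ is the probability governing the whole record.

### 2.1 Definition of the layer and standing condition

Problem (1) is a feasible linear program with cost bounded below. Its minimizers form a non-empty closed convex set, and we take as $\beta^*$ the one of least Euclidean norm.

**Condition 1.** (a) $P\{f(x)^T\beta=0\}=0$ for all $\beta\ne0$. (b) $P\{y-f(x)^T\beta=c\}=0$ for all $\beta\in\mathbb R^q$ and $c\in\mathbb R$. ∗

The assumptions of Garatti and Campi [2009] imply Condition 1, which concerns the marginal distribution only.

Under dependence, $\eta$ is the probability of an error on an independent run of the system. For stationary ergodic data it is also the long-run frequency of errors on the continuation of the same record. Indeed, the empirical distribution of $(f(x_t),y_t)$ almost surely converges weakly, and by (b) every layer is a continuity set.

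### 2.2 Probability distribution of η

Denote the Beta density and its tail by

$$b_N(\varepsilon)=d\binom Nd\varepsilon^{d-1}(1-\varepsilon)^{N-d},\qquad B_N(\varepsilon)=\sum_{i=0}^{q}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.$$

**Theorem 1.** Let Condition 1 hold and $N\ge d$. Suppose that, for $1\le s<t\le N$, the conditional distribution of $z_t$ given $z_1,\dots,z_s$ has a density with respect to $P$ that differs from 1 by at most $\psi_{t-s}$. Put $\Psi=\psi_1+\dots+\psi_{N-1}$ and

$$\Delta(\varepsilon)=\Psi\Big(\frac dN+2(1+\psi_1)\varepsilon\Big)\Big(d+\frac{N\varepsilon}{1-\varepsilon}\Big).$$

(i) The variable $\eta$ has a density $p_\eta$, and for almost every $\varepsilon\in(0,1)$

$$1-\Delta(\varepsilon)\ \le\ \frac{p_\eta(\varepsilon)}{b_N(\varepsilon)}\ \le\ e^{\Delta(\varepsilon)}.$$

(ii) If $N\ge2d$, then

$$D_N\le\frac{9(1+\psi_1)\Psi\,d(d+1)}{N}.$$

(iii) If $N\to\infty$ with $q$ fixed, $\Psi$ bounded and $N\varepsilon_N^2\to0$, then $\mathbb P\{\eta>\varepsilon_N\}/B_N(\varepsilon_N)\to1$. ∗

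Independent data have $\Psi=0$, and (i) then reads $p_\eta=b_N$. The theorem requires neither stationarity nor a Markov property. It covers, for example, stationary hidden Markov models with a finite, irreducible and aperiodic state chain, for which $\psi_j$ decays geometrically.

The next theorem drops the uniform bound on conditional densities. A stationary process is *absolutely regular* if $\mu(m)\to0$, where $\mu(m)$ is the total variation distance between the joint distribution of $(z_t)_{t\le0}$ and $(z_t)_{t\ge m}$ and the product of their distributions.

**Theorem 2.** Let Condition 1 hold, let $q$ be fixed, and let $(z_t)$ be stationary and absolutely regular. Then $D_N\to0$ in each of the following cases.

(a) For $j\ge1$, the pair $(z_0,z_j)$ has a density $r_j$ with respect to $P\times P$, and the numbers $\chi_j=\|r_j-1\|_{L^2(P\times P)}$ have a finite sum. Here the convergence is uniform over all $f$ satisfying Condition 1.

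(b) $y_t=f(x_t)^T\beta^\circ+e_t$, where $f(x_t)$ is bounded, the $e_t$ are i.i.d., and $e_t$ is independent of $x_t$. The density of $e_t$ vanishes outside an interval $[-\bar e,\bar e]$ and lies between two positive constants on it. ∗

No rate is required of $\mu(m)$. For an absolutely regular Markov chain, (a) holds as soon as $\chi_1<\infty$. The transition operator is then Hilbert–Schmidt and has no eigenvalue of modulus one on zero-mean functions, so $\chi_j$ decays geometrically. In (b), $x_t$ may contain past outputs.

The last theorem allows long memory.

**Theorem 3.** Let $(\xi_t)$ be a stationary Gaussian process in $\mathbb R^n$ with zero mean and identity covariance. Suppose that $\Gamma_j=\mathbb E[\xi_j\xi_0^T]$ satisfies, in the spectral norm,

$$\|\Gamma_j\|\ln j\to0. \tag{2}$$

Let $z_t=g(\xi_t)$, let Condition 1 hold, and let $q$ be fixed. Then $D_N\to0$ in each of the following cases.

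(a) $\|\Gamma_j\|<1$ for all $j\ge1$. Here the convergence is uniform over all measurable $g$ and $f$ satisfying Condition 1.

(b) The maps $g$ and $f$ are affine. ∗

Assumption (2) is the condition introduced by Berman [1964] for the maximum of a Gaussian sequence. It holds for every polynomial decay of correlations. Case (b) covers ARX models fitted to jointly Gaussian stationary inputs and outputs satisfying (2). The model order may be wrong, the noise may be coloured, and the data may come from a closed loop.

Whenever $D_N\to0$ with $q$ fixed, the limit of $B_N(\tau/N)$ gives the pivotal law

$$\mathbb P\{N\eta>\tau\}\ \to\ e^{-\tau}\sum_{i=0}^q\frac{\tau^i}{i!},\qquad\tau\ge0. \tag{3}$$

### 2.3 Examples

*A switching system.* A stationary Markov chain moves between two equally likely regimes and stays in its current one with probability $3/4$. Given the regimes, the observations are independent, with a distribution determined by the current regime. One can take $\psi_j=2^{-j}$.

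For $q=7$ and $N=10^5$, we have $\Delta<0.028$ on $[0,\,2.5\cdot10^{-4}]$. This interval carries all but about $2\cdot10^{-5}$ of the Beta mass. On it, the density of $\eta$ is within 3% of $b_N$, for all regressors and regime distributions satisfying Condition 1.

The remaining examples show that the theorems are sharp in the respects indicated. They use $q=1$ and $f\equiv1$, so that the layer is $[\min y_t,\max y_t]$.

*The rate and the range in Theorem 1.* Let $A=[0,\frac14]\cup[\frac34,1]$ and let $N$ be even. Generate the outputs in independent pairs: a fair coin selects $A$ or $[0,1]\setminus A$, and two outputs are drawn independently and uniformly from the selected set. Then $P$ is uniform, $\psi_1=1$, and $\psi_j=0$ for $j>1$.

For $u,v\le\frac14$,

$$\mathbb P\{\min y_t>u,\ \max y_t<1-v\}=G(u+v),\qquad G(\varepsilon)=\big((1-\varepsilon)^2+\varepsilon^2\big)^{N/2}.$$

Hence $\eta$ has density $\varepsilon G''(\varepsilon)$ on $(0,\frac14)$, and there $\mathbb P\{\eta>\varepsilon\}=G(\varepsilon)-\varepsilon G'(\varepsilon)$. Expanding for fixed $\tau>0$ gives

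$$\mathbb P\{\eta>\tau/N\}-B_N(\tau/N)=\frac{e^{-\tau}\tau^2(\tau-1)}{2N}+O(N^{-2}),\qquad \frac{\mathbb P\{\eta>\tau/\sqrt N\}}{B_N(\tau/\sqrt N)}\to e^{\tau^2/2}.$$

So the order $1/N$ in (ii) and the condition $N\varepsilon_N^2\to0$ in (iii) cannot be improved.

*The exponent 2 in Theorem 2(a).* Let $K_t$ be independent with $\mathbb P\{K_t=k\}=2^{-k}$, $k\ge1$. Put $M_t=\max(K_{t-1},K_t)$ and $\pi_k=\mathbb P\{M_t=k\}$, so that $2^{-k-1}\le\pi_k\le2^{-k+1}$. Partition $(0,1]$, from right to left, into intervals $I_k$ of length $\pi_k$. Given the $K_t$, draw the $y_t$ independently and uniformly from $I_{M_t}$.

This process is 1-dependent, so $r_j=1$ for $j\ge2$. The density $r_1$ is at most $1/\pi_k$ on $I_k\times I_k$. Elsewhere it is bounded, because $M_0=k\ne l=M_1$ requires two different variables $K_t$ to take the values $k$ and $l$. Thus $r_1\in L^s$ for every $s<2$.

For $N=2^{k+1}$, the event $\{K_0,\dots,K_N\le k\}$ has probability tending to $e^{-2}$, and on it $N\eta\ge4-o(1)$. Since $e^{-2}>5e^{-4}$, (3) fails.

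*The rate in (2).* Let $(y_t)$ be a stationary standard Gaussian sequence with $\Gamma_j\ln j\to\gamma\in(0,\infty)$. Mittal and Ylvisaker [1975] proved that

$$\mathbb P\{N(1-\Phi(\max y_t))>\tau\}\to\mathbb E\exp\big(-\tau e^{-\gamma+\sqrt{2\gamma}\,Z}\big),$$

where $Z$ is standard normal with distribution function $\Phi$. The limit is at least a positive constant times $e^{-\tau/2}$. As $\eta\ge1-\Phi(\max y_t)$, (3) fails for large $\tau$.

## 3. PROOFS OF THE MAIN THEOREMS

The proofs start from the decomposition by support sets of Campi and Garatti [2008]. Under dependence, its terms are hard to control when support points are close in time. However, a *lower* bound on the remaining terms is enough to bound $D_N$, because total probability is one. This is the principle behind the lemma of Scheffé [1947].

### 3.1 Preliminary lemmas

For a finite list $S$ of points, let $L(S)=(\beta,h)$ be the solution of (1). For a list $w=(w_1,\dots,w_d)$ with $L(w)=(\beta,h)$, put

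$$V(w)=\{(x,y):|y-f(x)^T\beta|\ge h\},\qquad\eta(w)=P(V(w)).$$

By Condition 1(b), $\eta(w)$ is the probability of false prediction of this layer. We write $z_J$ for the observations with indexes in $J$, in order of time.

**Definition 1.** (support set). A set $J$ of $d$ indexes is a *support set* if $z_t\in V(z_J)$ for $t\in J$ and for no other $t$. ∗

**Lemma 1.**

(i) A list $S$ has at most one support set. If $J$ is one, then $L(S)=L(z_J)$.

(ii) Every list $S$ contains a sublist $S_0$ of at most $d$ points such that $L(S')=L(S)$ whenever $S_0\subseteq S'\subseteq S$.

(iii) For $P^d$-almost every $w$, all $w_i$ belong to $V(w)$. For $N\ge d$ independent observations, a support set $J$ exists almost surely, and $z_J$ has distribution

$$Q_N(\mathrm dw)=\binom Nd(1-\eta(w))^{N-d}P^d(\mathrm dw).$$

Under $Q_N$, $\eta(w)$ has density $b_N$, and $Q_N\{w_i\in A\}\le NP(A)$ for every measurable $A$. ∗

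**Proof.** (i) If $J$ is a support set, the layer $L(z_J)$ contains all of $S$, so it remains optimal for $S$. Then $J$ is the set of indexes on the boundary of $L(S)$, which determines it.

(ii) Write $L(S)=(\beta^*,h^*)$. In $\mathbb R^d$, consider the convex sets $\{(\beta,h):|y_t-f(x_t)^T\beta|\le h\}$ and the convex set

$$F=\{h<h^*\}\cup\{h=h^*,\ \|\beta\|<\|\beta^*\|\}.$$

Their intersection is empty. By Helly's theorem, some $d+1$ or fewer of them have empty intersection, and $F$ must be among these. The others define $S_0$.

(iii) By Condition 1(a), almost surely any $q$ of the $d$ regressor vectors of $w$ are linearly independent. Suppose one point were strictly inside $L(w)$. A small move of $\beta$ towards the interpolant of the other $q$ points would then reduce $h$, which is impossible. This proves the first claim.

By (ii), some $J$ of size $d$ has $L(z_J)=L(S)$. By independence and Condition 1(b), almost surely no other observation lies on the boundary of this layer. So $J$ is a support set, and summing over the $\binom Nd$ possible sets gives $Q_N$.

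Since $Q_N$ has mass one, $\int(1-\eta(w))^{N-d}\mathrm dP^d=1/\binom Nd$ for all $N\ge d$. These moments identify the density of $\eta(w)$ under $P^d$ as $d\varepsilon^{d-1}$, which gives $b_N$ under $Q_N$. The last inequality holds because $w_i$ is one of the $N$ observations. ∗

For a random list with any joint distribution, define the measure

$$M(A)=\sum_J\mathbb P\{J\text{ is a support set},\ z_J\in A\}.$$

**Lemma 2.** If $M(\mathrm dw)\ge(1-\delta(w))Q_N(\mathrm dw)$ with $\delta\ge0$, then the distribution of the layer of the list is within $\int\delta\,\mathrm dQ_N$, in total variation, of that obtained from $N$ independent observations. ∗

**Proof.** By Lemma 1(i), for every measurable set $A$ of layers,

$$\mathbb P\{L(S)\in A\}\ge M\{L(w)\in A\}\ge Q_N\{L(w)\in A\}-\int\delta\,\mathrm dQ_N.$$

Apply this to $A$ and to its complement. ∗

We shall also use Markov's inequality in the form

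$$Q_N\{\eta(w)>T/N\}\le d/T. \tag{4}$$

### 3.2 Proof of Theorem 1

By assumption, $(z_1,\dots,z_s)$ has a density $p_s$ with respect to $P^s$. Therefore a support set exists almost surely, and the layer is distributed as $L(w)$ under $M$. Let $r_{s,t}(\cdot\mid z_1,\dots,z_s)$ be the conditional density of $z_t$.

Fix $J=\{j_1<\dots<j_d\}$ and $w$, and write $V=V(w)$ and $\varepsilon=\eta(w)$. By Fubini's theorem, the density relations used below are valid for almost every $w$. Let $\kappa_t$ be the point mass at $w_i$ if $t=j_i$, and the restriction of $P$ to the complement of $V$ if $t\notin J$. Let $c_s$ be the total mass of

$$\nu_s=p_s\cdot(\kappa_1\times\dots\times\kappa_s),$$

with $c_0=1$. Writing $m_J(w)=c_N$, we have

$$M(\mathrm dw)=\sum_Jm_J(w)P^d(\mathrm dw).$$

*Step 1: the ratios $c_t/c_{t-1}$.* While $c_s>0$, let $g_{s,t}$ be the average of $r_{s,t}$ under $\nu_s/c_s$. Then $|g_{s,t}-1|\le\psi_{t-s}$. We set $g_{0,t}=1$, which is the marginal density of $z_t$. Now

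$$\frac{c_t}{c_{t-1}}=\begin{cases}g_{t-1,t}(w_i),&t=j_i,\\[2pt]1-\lambda_t,&t\notin J,\end{cases}\qquad\text{where }\ \lambda_t=\int_Vg_{t-1,t}\,\mathrm dP\le(1+\psi_1)\varepsilon. \tag{5}$$

Take $s\notin J$ with $s<t$. Splitting according to whether $z_s\in V$ gives

$$g_{s-1,t}=(1-\lambda_s)g_{s,t}+\lambda_s\tilde g,$$

where $\tilde g$ is another average of $r_{s,t}$. Hence $|g_{s,t}-g_{s-1,t}|\le2\lambda_s\psi_{t-s}$.

Let $\theta_t=\psi_{t-j}$ if $j$ is the last element of $J$ before $t$, and $\theta_t=0$ if there is none. Summing the increments from $j$, or from 0, up to $t-1$ yields

$$|g_{t-1,t}-1|\le\theta_t+2\sum_{s<t,\ s\notin J}\lambda_s\psi_{t-s}\le a_t,\qquad a_t:=\theta_t+2(1+\psi_1)\Psi\varepsilon. \tag{6}$$

In particular, $|\lambda_t-\varepsilon|\le\varepsilon a_t$.

By (5), $m_J(w)/(1-\varepsilon)^{N-d}$ is a product of $N$ non-negative factors. The factor at time $t$ is within $a_t$ of 1 if $t\in J$, and within $a_t\varepsilon/(1-\varepsilon)$ of 1 otherwise. Put

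$$a=\Psi\big(d/N+2(1+\psi_1)\varepsilon\big).$$

Since $\sum_t\theta_t\le d\Psi$, we have $\sum_ta_t\le Na$. Thus

$$1-\sum_{t\in J}a_t-\frac{Na\varepsilon}{1-\varepsilon}\ \le\ \frac{m_J(w)}{(1-\varepsilon)^{N-d}}\ \le\ e^{Na\varepsilon/(1-\varepsilon)}\prod_{t\in J}(1+a_t). \tag{7}$$

If some $c_t$ vanishes, the first zero factor makes the left side non-positive, so (7) still holds.

*Step 2: averaging over $J$.* Let $J$ be uniform among the subsets of size $d$. The probability that $k$ specified gaps $j_i-j_{i-1}$ take specified values is at most

$$\binom{N-k}{d-k}\Big/\binom Nd\le(d/N)^k,$$

as one sees by contracting these gaps. So a product of $k$ of the $\theta_{j_i}$, with distinct $i$, has mean at most $(\Psi d/N)^k$. It follows that $\sum_{t\in J}a_t$ has mean at most $da$. Expanding the product shows that $\prod_{t\in J}(1+a_t)$ has mean at most $(1+a)^d\le e^{da}$.

Since $\Delta(\varepsilon)=a\,(d+N\varepsilon/(1-\varepsilon))$, averaging (7) gives

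$$1-\Delta(\eta(w))\le\frac{\mathrm dM}{\mathrm dQ_N}(w)\le e^{\Delta(\eta(w))}.$$

This proves (i).

By Lemma 2, $D_N\le\int\Delta(\varepsilon)b_N(\varepsilon)\,\mathrm d\varepsilon$. For $N>d$, the means of $\varepsilon$, $\varepsilon/(1-\varepsilon)$ and $\varepsilon^2/(1-\varepsilon)$ under $b_N$ are

$$\frac d{N+1},\qquad\frac d{N-d},\qquad\frac{d(d+1)}{(N+1)(N-d)}.$$

For $N\ge2d$ we obtain

$$D_N\le\frac\Psi N\Big[3d^2+2(1+\psi_1)\big(d^2+2d(d+1)\big)\Big],$$

which implies (ii).

*Step 3: the tail.* Suppose $m_J(w)>0$ and let $H=\sum_{t\notin J}\lambda_t$. Integrating the first inequality of (6) over $V$ and summing over $t\notin J$ gives

$$H\ge\varepsilon(N-d-d\Psi-2\Psi H).$$

By (5), therefore,

$$m_J(w)\le(1+\psi_1)^de^{-H}\le(1+\psi_1)^d\exp\Big(-\frac{\varepsilon(N-d-d\Psi)}{1+2\Psi\varepsilon}\Big).$$

Take $\zeta_N=2\varepsilon_N+N^{-2/3}$. Summing the last bound over $J$ gives

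$$\mathbb P\{\eta>\zeta_N\}\le N^d(1+\psi_1)^de^{-(1-o(1))N\zeta_N}=o(e^{-N\varepsilon_N}).$$

The same estimate holds for $B_N(\zeta_N)$, which is the case $\Psi=0$. On the other hand, $B_N(\varepsilon_N)\ge(1-\varepsilon_N)^N\sim e^{-N\varepsilon_N}$. So the values above $\zeta_N$ are negligible in both tails. On $[0,\zeta_N]$ we have $\Delta\to0$ uniformly, and (iii) follows from (i). □

### 3.3 Proof of Theorem 2

Take $m=\lfloor\sqrt N\rfloor$ and $\ell=\lceil N^{3/4}+N\sqrt{\mu(m)}\rceil$. Then $m/\ell$, $\ell/N$ and $N\mu(m)/\ell$ all tend to zero.

*Step 1: independent blocks.* We use alternating long and short blocks, as is customary in extreme value theory. Periodically retain $\ell$ consecutive times and drop the next $m$. Each time is dropped for $m$ of the $\ell+m$ shifts of this pattern. By Lemma 1(ii) and averaging over shifts, there is a deterministic shift for which dropping changes the layer with probability at most $dm/(\ell+m)\to0$.

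The retained record consists of $k$ full blocks, with $k\ell/N\to1$, and at most two partial blocks. Applying the definition of $\mu$ once per gap shows that their joint distribution is within $(k+1)\mu(m)\to0$ of the product of their distributions. It therefore suffices to treat independent blocks. Let $M$ refer to that list.

*Step 2: a lower bound on $M$.* Keep only the support sets with one point in each of $d$ different full blocks. A block without a support point avoids $V(w)$ with probability at least $1-\ell\eta(w)$. Given that a specified position of a block holds $w_i$, the rest of the block avoids $V(w)$ with probability at least $1-\sigma_i(w)$, where

$$\sigma_i(w)=\sum_{0<|j|<\ell}\mathbb P\{z_j\in V(w)\mid z_0=w_i\}.$$

Fix $T$. On $\{\eta(w)\le T/N\}$, for large $N$,

$$M(\mathrm dw)\ge\binom kd\ell^d\,(1-\ell\eta(w))^{k+2}\Big(1-\sum_{i=1}^d\sigma_i(w)\Big)_+P^d(\mathrm dw).$$

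On this set, the ratio of $\binom kd\ell^d(1-\ell\eta(w))^{k+2}$ to $\binom Nd(1-\eta(w))^{N-d}$ tends to 1 uniformly. Define

$$\gamma_j=\int_{\{\eta(w)\le T/N\}}\mathbb P\{z_j\in V(w)\mid z_0=w_1\}\,Q_N(\mathrm dw).$$

By Lemma 2, (4) and the symmetry of $Q_N$,

$$D_N\le\frac dT+d\sum_{0<|j|<\ell}\gamma_j+o(1). \tag{8}$$

Since $T$ is arbitrary, it remains to show that the sum tends to zero.

*Step 3: case (a).* The following estimate adapts the observation of Beare [2010] that a square-integrable copula density excludes tail dependence. Extend $r_j$ and $\chi_j$ to negative $j$ by exchanging the arguments. Consider the measure

$$A\times B\ \mapsto\ \int_{\{\eta(w)\le T/N,\ w_1\in A\}}P(B\cap V(w))\,Q_N(\mathrm dw).$$

By Lemma 1(iii), it has a density $K\le N$ with respect to $P\times P$. Its total mass is at most $T/N$, so $\|K\|_2\le\sqrt T$. Moreover, $\gamma_j=\iint r_jK\,\mathrm dP\,\mathrm dP$.

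Apply the Cauchy–Schwarz inequality to $(r_j-1)K$, either everywhere or only where $|r_j-1|>\sqrt N$. This gives

$$\gamma_j\le\frac TN+\min\Big\{\sqrt T\chi_j,\ \ \frac T{\sqrt N}+\sqrt T\,\big\|(r_j-1)\mathbf 1_{\{|r_j-1|>\sqrt N\}}\big\|_2\Big\}.$$

For each $j$ the minimum tends to zero, and it is dominated by a summable sequence. Since $\ell/N\to0$, the sum in (8) tends to zero. None of the bounds depends on $f$.

*Step 4: case (b).* Write $e=y-f(x)^T\beta^\circ$, $L(w)=(\beta,h)$ and $v=\beta-\beta^\circ$. For almost every $w$ we have $h\le\bar e$, because $\beta^\circ$ is a candidate in (1). The lower bound on the noise density gives

$$\eta(w)\ge c\,\mathbb E\min\{2\bar e,\ \bar e-h+|f(x)^Tv|\}\ge c'\max\{\bar e-h,\ \min(1,\|v\|)\}$$

for constants $c,c'>0$. The second inequality uses that $\mathbb E\min(1,|f(x)^Tu|)$ is continuous and, by Condition 1(a), positive on the unit sphere.

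So, for large $N$, $\eta(w)\le T/N$ implies $\bar e-h+\|v\|=O(1/N)$. As $f(x)$ is bounded, $V(w)$ is then contained, up to a fixed null set, in $U=\{|e|\ge\bar e-C/N\}$, with $C$ independent of $w$. Also $w_1\in V(w)$. By Lemma 1(iii) and the independence of $e_0$ and $e_j$,

$$\gamma_j\le N\,\mathbb P\{z_0\in U,\ z_j\in U\}=NP(U)^2=O(1/N).$$

The sum in (8) is therefore $O(\ell/N)$, which tends to zero. □

### 3.4 Proof of Theorem 3

We regard the $\xi_t$ as the observations. Thus $P$ is now the standard Gaussian distribution, and $V(w)$ is replaced by its preimage under $g$. Section 3.1 applies unchanged.

Fix $T$, put $u=\sqrt{2\ln N}$, and let

$$W_N=\{w:\ \eta(w)\le T/N,\ \text{ and }\ w_i\in V(w),\ \|w_i\|\le u+1\ \text{ for all }i\}.$$

Since $NP\{\|\xi\|>u+1\}\to0$, Lemma 1(iii) and (4) give $Q_N(W_N)\ge1-d/T-o(1)$.

Call $J$ *separated* if all its gaps exceed $\sqrt N$. The fraction of separated sets tends to one. All estimates below are uniform in separated $J$ and $w\in W_N$, and, in case (a), in $g$ and $f$. Write $\mathbb P_w$ for the Gaussian conditional probability given $\xi_J=w$. We shall prove that

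$$\mathbb P_w\{\xi_t\notin V(w)\text{ for all }t\in\{1,\dots,N\}\setminus J\}=e^{-N\eta(w)}+o(1). \tag{9}$$

*Step 1: notation for the two cases.* In case (a), let $U_t=\xi_t$. In case (b), the residual of $L(w)$ is an affine function of $\xi$, which is non-constant by Condition 1(b). Let $a$ be its normalized gradient and $U_t=a^T\xi_t$. In both cases $U_t$ is standard Gaussian, and $\xi_t\in V(w)$ is equivalent to $U_t\in B$ for a set $B$ of Gaussian measure $\eta(w)$.

There is $\rho\in(0,1)$, independent of $w$, such that

$$\|\mathbb E[U_jU_0^T]\|\le\rho\qquad\text{for all }j\ne0. \tag{10}$$

In case (a) this follows from $\|\Gamma_j\|<1$ and $\Gamma_j\to0$. In case (b), $|a^T\Gamma_ja|=1$ would give $U_j=\pm U_0$. Then $|a^T\Gamma_{kj}a|=1$ for all $k$, contrary to (2). Compactness of the unit sphere and $\Gamma_j\to0$ now give (10).

In case (b), $B$ is the complement of an interval and has measure at most $T/N$. Hence

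$$B\subseteq\{v:|v|\ge(1-o(1))u\}. \tag{11}$$

Since $a^Tw_i\in B$ and $\|w_i\|\le u+1$, it follows in this case that $w_i=\pm ua+o(u)$.

*Step 2: nearby times.* We claim that, for some $c>0$ and all large $N$,

$$\mathbb P_w\{U_t\in B\}\le N^{-c}\quad(t\notin J),\qquad\mathbb P\{U_0\in B,\ U_j\in B\}\le N^{-1-c}\quad(j\ne0). \tag{12}$$

Fix $\rho<\rho_1<\rho_2<1$. Consider a Gaussian vector with covariance at most $I$ and mean of norm at most $\rho_1u$. It leaves the ball of radius $\rho_2u$ about the origin with probability at most a fixed negative power of $N$. Inside that ball the standard Gaussian density is at least a constant times $N^{-\rho_2^2}$, so the part of $B$ in the ball has Lebesgue measure $O(N^{\rho_2^2-1})$. Consequently, the vector falls in $B$ with probability at most a fixed negative power of $N$ if either of the following holds:

- its covariance is at least $(1-\rho_1^2)I$, so that its density is bounded;
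- $B$ does not meet the ball.

For the first inequality in (12), let $j_i$ be an element of $J$ nearest to $t$, and let $C=\mathbb E[U_t\xi_{j_i}^T]$. The other elements of $J$ are at distance at least $\sqrt N/2$ from $t$, and $\xi_J$ has covariance $I+o(1)$. So, under $\mathbb P_w$, $U_t$ has mean $Cw_i+o(u)$ and covariance $I-CC^T+o(1)$, the latter being at most $I$. In case (a), $\|C\|\le\rho$ and the first alternative applies. In case (b), $w_i=\pm ua+o(u)$ and (10) give $|Cw_i|\le(\rho+o(1))u$, and the second alternative applies by (11).

For the second inequality, the event $\|U_0\|>\rho_1u/\rho$ has probability at most $N^{-1-c'}$ for some $c'>0$. For any other value of $U_0$, the first alternative applies to the conditional distribution of $U_j$. Since $\mathbb P\{U_0\in B\}\le T/N$, (12) follows for a small enough $c$.

*Step 3: distant times.* Fix $0<\alpha<\min(c,\frac12)$. Let $\mathcal T$ be the set of times in $\{1,\dots,N\}$ at distance greater than $N^\alpha$ from $J$. By (12), the $\mathbb P_w$-probability of a visit to $B$ at a time outside $J\cup\mathcal T$ is at most $2dN^{\alpha-c}\to0$.

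Let $S$ count the times $t\in\mathcal T$ with $U_t\in B$. We show that, for each fixed $r\ge1$,

$$\mathbb E_w[S(S-1)\cdots(S-r+1)]=(N\eta(w))^r+o(1). \tag{13}$$

The left side sums, over ordered $r$-tuples of distinct times in $\mathcal T$, the probability that all the corresponding $U_t$ lie in $B$. Sort such a tuple and cut it into groups at the gaps exceeding $N^{\alpha/r}$. Keep the first two times of each group, or its only time. Let $Y$ collect the $U_t$ at the kept times.

By (2), correlations at lags above $N^{\alpha/r}$ are $o(1/\ln N)$. Hence, under $\mathbb P_w$, $Y$ has mean $o(1/u)$ and covariance $\Sigma+o(1/\ln N)$. Here $\Sigma$ is block diagonal and consists of the unconditional covariances within the groups. By (10), its eigenvalues lie in $[1-\rho,1+\rho]$.

For fixed $R$, the formula for the Gaussian density shows that the density of $Y$ is $1+o(1)$ times that of $\mathcal N(0,\Sigma)$ on $\{\|Y\|\le Ru\}$. For $R$ large, the complement of this ball has probability $O(N^{-r-1})$ under both distributions. There are two kinds of tuples.

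- There are $(1-o(1))N^r$ tuples with $r$ groups. Each has probability $(1+o(1))\eta(w)^r+O(N^{-r-1})$.
- There are $O(N^{k+\alpha})$ tuples with $k<r$ groups. At least one group keeps two times, so by (12) each has probability $O(N^{-k-c})+O(N^{-r-1})$.

The second kind contributes $o(1)$, which proves (13). Since $N\eta(w)\le T$, the Bonferroni inequalities give $\mathbb P_w\{S=0\}=e^{-N\eta(w)}+o(1)$ uniformly. This proves (9).

*Step 4: conclusion.* For separated $J$, the covariance of $\xi_J$ is $I+o(1/\ln N)$. Its density with respect to $P^d$ is therefore $1+o(1)$ on $W_N$. On the same set, $(1-\eta(w))^{N-d}=e^{-N\eta(w)}+o(1)$ and $e^{-N\eta(w)}\ge e^{-T}$. Summing over separated $J$ and using (9), we obtain

$$M(\mathrm dw)\ge(1-o(1))\,Q_N(\mathrm dw)\qquad\text{on }W_N.$$

Lemma 2 gives $D_N\le d/T+o(1)$, and $T$ is arbitrary. □
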